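\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent {\bf #1}}

\begin{document}

\title{A Tracer Proof for Network Coding Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haeupler proved that gossip with random linear network coding over $\Fq$ spreads $k$ messages in $t$ rounds with probability $1-\delta$, provided that one message, flooded from any node with fault rate $1/q$, spreads in $t$ rounds with probability $1-\delta q^{-k}$. He then derived stopping times from this theorem, one communication model at a time. We simplify both steps.

The theorem follows, at full strength, by attaching one random symbol to each message and estimating in two ways the probability that some node sees only zeros. This keeps Haeupler's first-moment count but needs no dual spaces. A single convexity inequality then replaces the separate tail estimates. For fixed $q$ it gives his upper bounds for worst-case message placements in the random phone call, single transfer and broadcast models, with topologies chosen by an adaptive adversary. For oblivious networks we show that these bounds hold uniformly in $q$.
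\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{his} paper simplifies the analysis of gossip with random linear network coding (RLNC). In this protocol $k$ messages are scattered over $n$ nodes, and a node that gets to transmit sends a random linear combination of everything it has stored. The question is how many rounds pass before every node can decode.

The standard answer is Haeupler's projection analysis~\cite{H}. Its main theorem reduces the spreading of $k$ messages to the flooding of one message by unreliable senders. It applies to every network and communication model, even if an adaptive adversary rewires the network in each round. To obtain a stopping time one also needs an exponential tail bound for the flood, and most of the proofs in~\cite{H} are devoted to such bounds.

\paragraph{Our Results}

We first reprove the main theorem of~\cite{H}, with hypothesis and conclusion unchanged (Theorem~\ref{thm:main}). The proof uses two algebraic facts. A homogeneous linear system of rank less than $k$ in $k$ unknowns has a nonzero solution, and a random combination of field elements that are not all zero is uniform.

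We then replace the tail estimates by one inequality (Theorem~\ref{thm:template}). To apply it to a model, one computes a single expectation that involves one round and no coding. For fixed field size $q$, any placement of the messages and failure probability $n^{-O(1)}$, this gives the stopping times
\begin{itemize}
\item $O(k+\log n)$ for random phone calls;
\item $O(k/\gamma+(\log n)/\lambda)$ and $O((k+n)/\gamma)$ for single transfers with min-cut $\gamma$ and conductance $\lambda$;
\item $O(k+\log(1+nh)/h)$ for synchronous broadcast with isoperimetric number $h$, and $n$ times this for asynchronous broadcast.
\end{itemize}
In the last two items the topology may be chosen adaptively, subject to the stated parameters. The conductance term improves the $(\log^2 n)/\lambda$ of~\cite{H}. The restriction to fixed $q$ is not needed for synchronous broadcast, nor for oblivious networks (Theorem~\ref{thm:field}).

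The original proof of the reduction is already short, and ours rests on the same first-moment count. There we save only the apparatus around that count. The larger saving is in the passage to stopping times. We do not revisit the lower bounds of~\cite{H} or its results for well-mixed placements.

\section{Background and Related Work}

Network coding is due to Ahlswede, Cai, Li and Yeung~\cite{ACLY}, and its random linear form to Ho et al.~\cite{Ho}. Deb, M\'edard and Choute~\cite{DMC} analyzed RLNC gossip on the complete graph. General static graphs were treated in~\cite{MS,BAL}. Haeupler~\cite{H} unified these settings and extended them to the adversarial dynamic networks of Kuhn, Lynch and Oshman~\cite{KLO}. Our statement numbers and comparisons refer to the arXiv version of~\cite{H}.

Projection analysis has since been restated and applied several times~\cite{HK,HM,HCAM,H2}. The shortest accounts we know are in~\cite{HCAM}, for oblivious networks, and in~\cite{H2}, for static graphs and $q=2$. Both follow the original steps. A different argument~\cite{HKM} passes through a time-expanded network. It invokes the multicast theorem, and it needs a large field and an oblivious schedule.

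Several of our ingredients are old. Following the set of nodes that can tell two inputs apart is the idea behind the random coding proof in~\cite{ACLY}; here the inputs are $0$ and a random vector. Our expansion condition is an averaged form of one suggested in \cite[Sec.~VII-D]{H}. Measuring the remaining time by a sum of reciprocal speeds is familiar from Karp, Upfal and Wigderson~\cite{KUW}, and bounding an exponential by its chord is Hoeffding's step~\cite{Hoe}.

\paragraph{Organization}

Section~\ref{sec:algorithm} describes the protocol. Section~\ref{sec:technique} contains the two main proofs. Sections~\ref{sec:model} and~\ref{sec:applications} define the concrete models and state their stopping times, and Section~\ref{sec:extensions} refines the dependence on $k$ and $q$. The remaining proofs are in the appendix.

\section{The RLNC Algorithm}\label{sec:algorithm}

There are $n\ge2$ nodes and $k\ge1$ messages $m_1,\dots,m_k\in\Fq^l$. Each message is initially placed at one or more nodes. A packet consists of a header $\mu\in\Fq^k$ and the payload $\sum_i\mu_im_i$. A holder of $m_i$ starts with the packet whose header is the $i$th unit vector, and nodes store all packets they receive. A sender multiplies its stored packets by independent uniform elements of $\Fq$, the \emph{multipliers}, and transmits the sum. This is a uniformly random element of their span.

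Let $A_v$ be the matrix with $k$ columns whose rows are the headers stored at $v$. Node $v$ can decode once $A_v$ has rank $k$.

Each round has three steps. First a possibly randomized adversary, who knows the entire past, chooses a topology. Then fresh randomness determines which links are active. Finally each sender draws fresh multipliers, and its packet crosses its active outgoing links. A \emph{model} specifies the permitted topologies and the rule for activating links. A statement about a model is a statement about all of its adversaries.

\section{Our Technique}\label{sec:technique}

\subsection{Previous Approaches}

The early analyses~\cite{DMC,MS,BAL} follow the ranks of the matrices $A_v$. Projection analysis follows the orthogonal complements of their row spaces. It says that a node \emph{knows} a dual vector if that vector lies outside the node's complement. A two-part lemma \cite[Lemma~4.2]{H} shows that knowledge is passed on with probability $1-1/q$ and that a node knowing every nonzero vector can decode. A union bound completes the reduction.

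For each model, \cite{H} then defines a successful round, counts the successes required, bounds the probability of a success and applies a Chernoff bound. Its sharper results also use a negative binomial estimate, a second-moment bound for weighted Bernoulli sums and an enumeration of late phases. The proofs below use none of these estimates.

\subsection{The Tracer Argument}

In the \emph{$\theta$-faulty flood} from $v$, only $v$ is informed at the start. In each round every informed sender independently stays silent with probability $\theta$, and otherwise informs its receivers. (If a model lets a sender form a separate packet for each link, faults are drawn per packet, and the proofs are the same.) The following is Theorem~4.3 of~\cite{H}.

\vspace{0.15cm}
\begin{theorem}\label{thm:main}
Fix a prime power $q$, a number $\delta>0$ and any model. Suppose that for every node $v$ the $1/q$-faulty flood from $v$ informs all nodes within $t$ rounds with probability at least $1-\delta q^{-k}$. Then, for every placement of $k$ messages, RLNC over $\Fq$ lets all nodes decode within $t$ rounds with probability at least $1-\delta$.
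\end{theorem}
\vspace{0.1cm}

\begin{IEEEproof}
Choose $x$ uniformly from $\Fq^k\setminus\{0\}$, independently of the run. Imagine that message $i$ carries $x_i$ as an invisible extra symbol, its \emph{tracer}. Tracers are combined along with the payloads, so those stored at $v$ are the entries of $A_vx$. Call a node \emph{marked} if it stores a nonzero tracer. Let $U$ be the event that some node is unmarked after $t$ rounds, and $F$ the event that some node cannot decode after $t$ rounds.

\emph{Fix the run.} If $v$ cannot decode, then $A_vy=0$ has a nonzero solution $y$. With probability at least $q^{-k}$ we have $x=y$, and then $v$ is unmarked. Hence
\begin{equation}\label{eq:tracer}
P(F)\le q^k\,P(U).
\end{equation}

\emph{Fix $x$ instead.} The tracer emitted by a marked sender is a sum of independent terms, at least one of which is uniform on $\Fq$. It is therefore uniform, and so:
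\begin{quote}
$(*)$ Given the past and the active links, the marked senders emit nonzero tracers independently, each with probability $1-1/q$.
\end{quote}
Since $x\ne0$, some node starts out marked. Flood from this node, letting an informed sender stay silent exactly when its outgoing tracer is zero. By induction informed nodes are marked, so by $(*)$ this is a $1/q$-faulty flood. Thus $P(U\mid x)\le\delta q^{-k}$ for every $x$, and \eqref{eq:tracer} gives $P(F)\le\delta$.
\end{IEEEproof}
\vspace{0.1cm}

The hypothesis covers this flood even when the adversary looks at the multipliers, a point left implicit in~\cite{H}. Indeed, an adversary for flooding can simulate the coded run privately. It draws the multipliers of each round conditioned on the silences it has observed, and copies the topologies chosen by the RLNC adversary.

{\bfseries Remark:} A node is marked exactly when it knows $x$ in the sense of~\cite{H}, and \eqref{eq:tracer} is the averaged form of the union bound used there. Reading $x$ as an input makes the transmission step a statement about one field element. Averaging also handles partial rank at no cost. If $A_v$ has rank less than $r\le k$, then $A_vy=0$ has at least $q^{k-r+1}-1\ge q^{k-r}$ nonzero solutions. So the probability that some node has rank less than $r$ is at most $q^rP(U)$. The union bound needs a specially constructed family of dual vectors for this \cite[Lemma~2]{HCAM}.

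\subsection{One Inequality for the Stopping Times}\label{sec:template}

Calling a round a success or a failure forces one to prove that substantial progress has substantial probability. We instead give each round partial credit, proportional to its progress up to a cap. Then only the expected credit matters, and correlations between receivers can be ignored.

\vspace{0.15cm}
\begin{definition}\label{def:expanding}
Let $h,p\in(0,1]$, and for $0<s<n$ put $d_s=\lceil h\min(s,n-s)\rceil$. For a set $S$ of $s$ nodes, let $N(S)$ be the number of nodes outside $S$ that receive a packet from $S$ in the current round. A model is \emph{$(h,p)$-expanding} if in every round, given any past, every such set satisfies
\[
\E\min(N(S),d_s)\ge p\,d_s .
\]
\end{definition}
\vspace{0.1cm}

From now on $\delta\in(0,1)$ and $T=\frac8h\ln(1+nh)$. Since $\lceil hj\rceil\ge(1+hj)/2$ for $j\ge1$, comparison with an integral gives
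\begin{equation}\label{eq:T}
\sum_{j=1}^{n-1}\frac2{d_j}\le\sum_{1\le j\le n/2}\frac8{1+hj}\le T.
\end{equation}

\vspace{0.1cm}
\begin{theorem}\label{thm:template}
In an $(h,p)$-expanding model, for every placement of $k$ messages and every $b\ge1$, the probability that some node cannot decode after $t$ rounds is at most
\[
q^k\,b^T\rho^t,\qquad\text{where }\ \rho=1-p\Bigl(1-\frac1q\Bigr)\Bigl(1-\frac1b\Bigr).
\]
In particular it is at most $\delta$ once $t\ge\frac4p\bigl(k\ln q+T+\ln\frac1\delta\bigr)$.
\end{theorem}
\vspace{0.1cm}

\begin{IEEEproof}
Fix the tracers $x$. Give a state with $s$ marked nodes the weight
\[
w(s)=b^{\sum_{j=s}^{n-1}2/d_j}\quad(0<s<n),\qquad w(n)=0.
\]
The function $w$ is nonincreasing, and $1\le w(s)\le b^T$ for $0<s<n$ by~\eqref{eq:T}.

Suppose a round starts with a marked set $S$ of size $s<n$, and write $d=d_s$. Once the links are active, select $\min(N(S),d)$ nodes outside $S$ that receive from $S$. Let $X$ count the selected nodes that become marked. Then $0\le X\le d$, and $\E X\ge(1-1/q)\,pd$ by $(*)$ and linearity of expectation.

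For $s\le j<s+X$ we have $h\min(j,n-j)\le d+hd\le2d$, and hence $2/d_j\ge1/d$. The new weight is therefore at most
\[
w(s+X)\le w(s)\,b^{-X/d}\le w(s)\Bigl(1-\Bigl(1-\frac1b\Bigr)\frac Xd\Bigr),
\]
where the last step is the convexity of $z\mapsto b^{-z}$ on $[0,1]$. So each round multiplies the expected weight by at most $\rho$. The final weight is at least $1$ on $U$, which gives $P(U)\le b^T\rho^t$. Now apply~\eqref{eq:tracer}. For the last claim take $b=2$, so that $\rho\le1-p/4\le e^{-p/4}$.
\end{IEEEproof}

\section{Network and Communication Models}\label{sec:model}

We use the models of~\cite{H}. Below, $S$ ranges over all node sets of size $s$ with $0<s<n$.

\paragraph{Random Phone Calls}

In each round every node independently calls a uniformly random other node. A packet travels from the caller (PUSH), to the caller (PULL), or in both directions (EXCHANGE).

\paragraph{Asynchronous Single Transfer}

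The topology is a graph whose edges, directed or undirected, have nonnegative weights with sum at most $1$. At most one edge is activated per round, each with probability equal to its weight. An undirected edge carries a packet each way. Let $c(S)$ be the total weight of the edges leaving $S$. The graph has \emph{min-cut} at least $\gamma$ if $c(S)\ge\gamma$ for all $S$, and \emph{conductance} at least $\lambda$ if $c(S)\ge\lambda\min(s,n-s)$ for all $S$. The min-cut is at least the conductance, so we may assume $\lambda\le\gamma$.

\paragraph{BROADCAST}

The topology is a directed graph, and a sender reaches all its out-neighbors. In the synchronous model every node sends in every round. In the asynchronous model each node sends with probability $1/n$ per round; the joint law of these events will not matter. The graph has \emph{isoperimetric number} at least $h$ if every $S$ has at least $h\min(s,n-s)$ out-neighbors outside $S$. Taking $s=n-1$ shows that $h\le1$.

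\section{Applications and Results}\label{sec:applications}

Each lemma in this section bounds the number of rounds after which all nodes can decode with probability at least $1-\delta$. The placement of the messages is arbitrary, the adversary may be adaptive, and the implied constants are absolute. The proofs in the appendix identify $h$ and $p$ and apply Theorem~\ref{thm:template}.

\subsection{Random Phone Call Model}

The proof of \cite[Lemma~6.1]{H} distinguishes PUSH from PULL, and an early phase from a late one. One expectation covers all four cases and recovers its upper bound, which is stated for $q=2$.

\vspace{0.15cm}
\begin{lemma}\label{lem:phone}
With PUSH, PULL or EXCHANGE phone calls, $O(k\log q+\log n+\log\frac1\delta)$ rounds suffice.
\end{lemma}

\subsection{Asynchronous Single Transfer Protocols}

For $q=2$, Lemma~6.2 of~\cite{H} spreads $n$ messages in $O(n/\gamma)$ rounds with failure probability $2^{-n}$. A separate argument gives $O(k/\gamma+(\log^2n)/\lambda)$ with high probability \cite[Lemma~7.6]{H}. The next lemma contains the first bound and removes a logarithm from the second.

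\vspace{0.15cm}
\begin{lemma}\label{lem:single}
If every topology has min-cut at least $\gamma$ and conductance at least $\lambda$, where $0<\lambda\le\gamma$, then
\[
O\Bigl(\frac{k\log q+\log(1/\delta)}{\gamma}+\frac{\log(1+n\lambda/\gamma)}{\lambda}\Bigr)
\]
single transfer rounds suffice. Under the min-cut assumption alone, $O\bigl((k\log q+n+\log\frac1\delta)/\gamma\bigr)$ rounds suffice.
\end{lemma}

\subsection{BROADCAST}

A positive isoperimetric number is at least $2/n$, and for $h\ge2/n$ we have $T=O(\log(nh)/h)$. The first lemma is thus an explicit form of \cite[Lemma~6.4]{H}.

\vspace{0.15cm}
\begin{lemma}\label{lem:sync}
If every topology has isoperimetric number at least $h>0$, then for every $q$ any $t\ge2(k+3T+\log_q\frac1\delta)$ rounds of synchronous broadcast suffice.
\end{lemma}

\vspace{0.15cm}
\begin{lemma}\label{lem:async}
Under the same assumption, $O\bigl(n(k\log q+T+\log\frac1\delta)\bigr)$ rounds of asynchronous broadcast suffice.
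\end{lemma}
\vspace{0.1cm}

Lemma~6.5 of~\cite{H} states this bound without mentioning $q$, although its union bound also costs $k\log q$. We obtain the bound without the factor $\log q$ when $q$ is fixed or, by Section~\ref{sec:field}, when the network is oblivious.

\section{Extensions}\label{sec:extensions}

\subsection{Leading Constant One}

Changing $b$ in Theorem~\ref{thm:template} is enough to bring the coefficient of $k$ in Lemma~\ref{lem:sync} down to $1$.

\vspace{0.15cm}
\begin{lemma}\label{lem:perfect}
In the setting of Lemma~\ref{lem:sync}, any
\[
t\ge k+1+2T\bigl(1+\log_q(4k)\bigr)+2\log_q(1/\delta)
\]
rounds suffice. This bound is $k+O(T)$ if $k$ and $1/\delta$ are at most $q^{O(1)}$.
\end{lemma}
\vspace{0.1cm}

This gives \cite[Lemma~7.3]{H} in the range $q\ge n^{\Omega(1)}$, $k\le n^{O(1)}$ that its proof assumes through \cite[Corollary~7.2]{H}.

\subsection{Arbitrary Fields in Oblivious Networks}\label{sec:field}

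A remark in~\cite{H} asserts that $q=2$ is the hardest case. This does not follow directly from Theorem~\ref{thm:main}, whose factor $q^k$ grows with $q$. Call a model \emph{oblivious} if its sequence of active links is generated independently of the protocol and its random choices. Random phone calls and all static networks above are examples. In such models the hypothesis for $q=2$ serves every field.

\vspace{0.15cm}
\begin{theorem}\label{thm:field}
Suppose that, in an oblivious model, the $1/2$-faulty flood from every node informs all nodes within $t$ rounds with probability at least $1-\delta2^{-k}$. Then for every prime power $q$ and every placement of $k$ messages, RLNC over $\Fq$ lets all nodes decode within $t$ rounds with probability at least $1-\delta$.
\end{theorem}
\vspace{0.1cm}

The $1/2$-faulty flood is RLNC with $k=1$ and $q=2$. In an $(h,p)$-expanding model it therefore fails with probability at most $2^{T+1}e^{-pt/4}$, by Theorem~\ref{thm:template}. If the model is also oblivious, $O((k+T+\log\frac1\delta)/p)$ rounds suffice for every $q$. For oblivious networks one may thus replace $k\log q$ by $k$ in Lemmas~\ref{lem:phone}, \ref{lem:single} and~\ref{lem:async}.

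\section{Conclusions and Open Questions}

The analysis has two steps. Inequality~\eqref{eq:tracer} bounds the probability of a decoding failure by $q^k$ times the probability that some node sees no tracer. Convexity then bounds the latter in terms of the expected capped expansion in one round.

We do not know whether Theorem~\ref{thm:field} holds against adaptive adversaries. Its proof conditions on the entire sequence of active links, and an adaptive adversary makes that sequence depend on the multipliers.

\appendices
\section{Proofs}

Throughout, $S$ is a set of $s$ nodes with $0<s<n$, and $m=\min(s,n-s)$.

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:phone}]
Let $C$ be $S$ for PUSH and EXCHANGE, and the complement of $S$ for PULL. Let $M$ count the nodes outside $C$ that are called from $C$. Distinct such nodes have distinct callers, so $M\le\min(N(S),m)$. A node outside $C$ is called from $C$ with probability at least $1-e^{-|C|/n}\ge|C|/(2n)$. Hence $\E M\ge s(n-s)/(2n)\ge m/4$. The model is $(1,\frac14)$-expanding, and Theorem~\ref{thm:template} applies.
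\end{IEEEproof}

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:single}]
Put $h=\lambda/\gamma$. We have $N(S)=1$ with probability
\[
c(S)\ge\gamma\max(1,hm)\ge\gamma d_s/2.
\]
The model is $(\lambda/\gamma,\gamma/2)$-expanding, and Theorem~\ref{thm:template} gives the first bound. For the second take $\lambda=\gamma/n$, which is always a lower bound on the conductance.
\end{IEEEproof}

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Lemmas~\ref{lem:sync} and~\ref{lem:perfect}]
The integer $N(S)$ is at least $hm$, hence at least $d_s$. So the model is $(h,1)$-expanding. Take $b=q/\varepsilon$ with $0<\varepsilon\le1/4$. Since $1+\varepsilon\le e^\varepsilon\le q^{2\varepsilon}$,
\[
\rho\le\frac1q+\frac1b=\frac{1+\varepsilon}q\le q^{-(1-2\varepsilon)}.
\]
By Theorem~\ref{thm:template} the failure probability is at most $\delta$ once
\[
(1-2\varepsilon)\,t\ge k+T\bigl(1+\log_q(1/\varepsilon)\bigr)+\log_q(1/\delta).
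\]
The choice $\varepsilon=1/4$ gives Lemma~\ref{lem:sync}. The choice $\varepsilon=1/(4k)$ gives Lemma~\ref{lem:perfect}, because then $1-2\varepsilon\ge1/2$ and $(1-2\varepsilon)(k+1)\ge k$.
\end{IEEEproof}

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:async}]
Fix $d_s$ out-neighbors of $S$ outside $S$ in the current topology. Each receives a packet from $S$ with probability at least $1/n$, and the number that do so is at most $\min(N(S),d_s)$. The model is $(h,1/n)$-expanding, and Theorem~\ref{thm:template} applies.
\end{IEEEproof}
\vspace{0.1cm}

Only Theorem~\ref{thm:field} uses the next lemma. It is a standard inequality of reliability theory (see \cite[Ch.~2]{Gri}), and we include its proof.

\vspace{0.15cm}
\begin{lemma}\label{lem:monotone}
Let $f(\theta)$ be the probability of an increasing event determined by finitely many independent bits, each equal to $1$ with probability $\theta$. Then $f(\theta^r)\le f(\theta)^r$ for all real $r\ge1$.
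\end{lemma}
\vspace{0.1cm}

\begin{IEEEproof}
Induct on the number of bits. With no bits, $f$ is $0$ or $1$. Otherwise let $a\ge c$ be the probabilities of the event, at parameter $\theta$, given that the last bit is $1$ and $0$ respectively. Then
\[
f(\theta^r)\le c^r+(\theta a)^r-(\theta c)^r\le\bigl(c+\theta(a-c)\bigr)^r=f(\theta)^r.
\]
The first step applies the induction hypothesis to both conditional events. The second holds because the convex function $z^r$ grows at least as much over $[c,c+\theta(a-c)]$ as over $[\theta c,\theta a]$, an interval of the same length that starts no further right.
\end{IEEEproof}

\vspace{0.1cm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:field}]
We use Gallager's device~\cite{Gal} of taking a root of a union bound before averaging it. Condition on the active links of all $t$ rounds, and let $\pi$ be the conditional probability that some node cannot decode. Let $f_i(\theta)$ be the conditional probability that the $\theta$-faulty flood from a fixed holder of message $i$ misses some node. This event is increasing in the faults.

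A node that cannot decode is unmarked for some $x\ne0$, and we may scale $x$ so that its last nonzero coordinate is $1$. There are $q^{i-1}$ such vectors with this coordinate in position $i$. For each of them the marked nodes contain a $1/q$-faulty flood from the holder of message $i$, as in the proof of Theorem~\ref{thm:main}. With $r=\log_2q\ge1$, Lemma~\ref{lem:monotone} gives
\begin{align*}
\pi&\le\sum_{i=1}^kq^{i-1}f_i(1/q)\le\sum_{i=1}^k\bigl(2^{i-1}f_i(1/2)\bigr)^r\\
&\le\Bigl(\sum_{i=1}^k2^{i-1}f_i(1/2)\Bigr)^r.
\end{align*}
Since $\pi\le1$, it follows that $\pi\le\pi^{1/r}\le\sum_i2^{i-1}f_i(1/2)$. Averaging over the links bounds the failure probability by $(2^k-1)\,\delta2^{-k}<\delta$.
\end{IEEEproof}

\end{document}
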